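# Self-Stabilizing Distributed Optimization for Discrete-Time Heterogeneous Multi-Agent Systems: The Exact Range of Rates With Finite Messages

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Mo, Li and Huang showed that first- and second-order agents on a balanced, jointly strongly connected network minimize a sum of convex functions from any initial state, including any initial stepsizes. Their theorem gives no rate, and the convergence is not uniform in the initial state. We determine which rates can be guaranteed uniformly. Suppose that the local objectives are finite and convex, that their sum has a nonempty bounded set of minimizers, and that the agents know upper bounds on the size and mixing time of the network. Let $\varphi$ be nonnegative and nondecreasing. If $\sum_k\varphi(k)/k^2<\infty$, a deterministic time-invariant controller with a finite message alphabet keeps the optimality gap and the disagreement below $\exp(-\varphi(k))$ for all $k\ge k_0$. The time $k_0$ does not depend on the initial positions, velocities or memories. If the series diverges, no such controller exists, even for quadratic objectives on a fixed graph. Thus $\exp(-k/\log^2k)$ is attainable and $\exp(-k/\log k)$ is not. Local computation and memory are unrestricted in both directions.

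**INDEX TERMS** Distributed optimization, heterogeneous multi-agent systems, self-stabilization, switching graphs, finite data rate.

## I. INTRODUCTION

In distributed optimization, each agent knows one convex function and the team must agree on a minimizer of the sum. Mo, Li and Huang [1] solved this problem for mixed first- and second-order agents on switching balanced digraphs, building on the subgradient method [2] and the state-dependent stepsizes of [3]. They assumed differentiable local objectives, each with a nonempty bounded set of minimizers. Their controller needs no common clock and no coordinated initialization, so it survives memory faults and changes of the objectives. However, its stepsizes vanish, and the longer it has run, the more slowly it recovers.

Faster methods are known when the initialization is controlled. Optimal dimension-free rates for nonsmooth problems on time-varying networks are polynomial [4]. For smooth strongly convex problems, geometric rates are available on switching graphs [5] and with finite messages [6]. In fixed dimension, the number of bits needed for accuracy $\epsilon$ can be essentially linear in $\log(1/\epsilon)$, as shown in [7] for two processors and one variable and in [8] for a shared blackboard. These guarantees assume a consistent start. In gradient tracking, for example, an error in the sum of the tracking variables is never forgotten.

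Convergence from every state is called self-stabilization [9]. The closest optimization result we know is the self-healing method of [10], which is geometric for smooth strongly convex problems on a fixed underlying graph. The self-stabilizing algorithms of [11] work on anonymous undirected dynamic networks, but their messages contain history trees labeled with the inputs.

We ask how fast the problem of [1] can be solved when one bound must hold for all initial states. The contributions are the following.

(1) For the agents and graphs of [1], with known bounds on network size and mixing time, Theorem 1 gives every uniform rate $\exp(-\varphi(k))$ with $\varphi$ nondecreasing and $\sum\varphi(k)/k^2<\infty$. Messages come from a finite alphabet. The convex objectives may be nonsmooth, and only their sum needs a nonempty bounded set of minimizers. The positions converge to a single point.

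(2) Theorem 2 shows that this summability condition is necessary for every deterministic time-invariant controller with a finite alphabet. In particular, such a controller cannot be uniformly geometric.

(3) If neighbors' states are measured exactly, as in [1], a uniform geometric rate is possible under the same assumptions (Corollary 1).

Unlike [1], our controller uses a bound on the mixing time. Example 2 shows that uniform convergence requires some such knowledge. The controller also uses function values, exact arithmetic, growing memory and centroids of polytopes, and its constants are large. It establishes what is achievable and is not proposed as a practical replacement for [1].

The controller repeatedly solves the problem at all accuracies, and each answer must pass the tests of all coarser levels before it is used. Several ingredients are borrowed. The schedule follows harmonic broadcasting [12], and the entropy count in Theorem 2 follows the lower bounds for that scheme and for priority encoding [13], [14]. The phase clock is that of [15], [16], and digit-by-digit synchronization is in the spirit of [17]. The averaging rule is from [18]. The inner solver is a center-of-gravity method that localizes gradients together with the minimizer, an idea used in [7].

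*Notations:* $\|\cdot\|$ is the Euclidean or spectral norm, and $e_1,\dots,e_q$ is the standard basis of $\mathbf R^q$. We write $C_R=[-R,R]^q$, and $[z]$ is a nearest integer vector to $z$. Binary digits are numbered from the least significant one, which is digit 0.

## II. PRELIMINARIES

There are $N\ge2$ agents. At time $k$ the network is described by a doubly stochastic matrix $W(k)=[w_{il}(k)]$, and agent $i$ hears the set $N_i(k)=\{l\ne i:w_{il}(k)>0\}$. Put $\Phi(k+h,k)=W(k+h-1)\cdots W(k)$ and $\Pi=\mathbf 1\mathbf 1^T/N$.

**Lemma 1** [19]: Suppose that the $W(k)$ have positive diagonals, that their positive entries are at least $\sigma$, and that the union graph of any $B'$ consecutive steps is strongly connected. Then $\|\Phi(k+B',k)-\Pi\|^2\le1-\sigma/(2N^2)$.

**Lemma 2:** Let the uniform distribution on a convex body $K\subset\mathbf R^q$ have mean $c$ and covariance $E^2$, with $E$ symmetric positive definite. Then $\|E^{-1}(y-c)\|\le q+1$ on $K$. For $d\neq0$, the set
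$$K[d]=\{y\in K:\ d^TE^{-1}(y-c)\le\|d\|/10\}$$
has volume at most $\frac34\operatorname{vol}K$.

*Proof:* The first claim follows from [20, Theorem 4.1]. A half-space whose boundary passes through $c$ contains at most a fraction $1-1/e$ of $K$ [21]. A one-dimensional log-concave density of variance one is bounded by one [22, Lemma 5.5]. The volume ratio is therefore at most $1-1/e+1/10<3/4$. ∎

## III. MAIN RESULTS

### A. PROBLEM AND ASSUMPTIONS

Let $T>0$. Each agent is either of second order,
$$x_i(k+1)=x_i(k)+Tv_i(k),\qquad v_i(k+1)=v_i(k)+Tu_i(k),$$
or of first order, $x_i(k+1)=x_i(k)+Tu_i(k)$. All vectors lie in $\mathbf R^q$. Agent $i$ can evaluate its objective $f_i$ and a subgradient of it. Let $f=\sum_if_i$, $f^*=\min f$, and
$$\operatorname{err}(k)=\max_i\,[f(x_i(k))-f^*]+\max_{i,l}\|x_i(k)-x_l(k)\|.$$

**Assumption 1:** Each $f_i:\mathbf R^q\to\mathbf R$ is convex, and $X=\arg\min f$ is nonempty and bounded.

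All sublevel sets of $f$ are then bounded. Let $x^\circ$ be the point of least norm in $X$.

**Assumption 2:** The agents know integers $\bar N\ge N$ and $\tau\ge1$ such that $\|\Phi(k+\tau,k)-\Pi\|\le1/2$ for all $k$.

**Remark 1:** Assumption 1 of [1] implies ours. The network hypotheses of [1] make $W(k)=I-T\mathcal L(k)$ doubly stochastic, where $\mathcal L(k)$ is the Laplacian. They also give the hypotheses of Lemma 1 with $B'=2B$, where $B$ is an integer bound on the connectivity intervals. Since [1] requires $T<(1-\sigma)/N$, one may take $\bar N=\lceil1/T\rceil$ and $\tau=2B\lceil3\bar N^2/\sigma\rceil$.

A *controller* is a deterministic time-invariant local rule. At each step an agent broadcasts a symbol determined by its own state and objective. It receives its neighbors' symbols with their weights, updates its memory, and chooses $u_i$. An *initial state* is an arbitrary choice of position, velocity and memory for each agent. A bound valid for all initial states therefore also bounds the recovery from any transient fault or change of objectives.

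### B. THE ALGORITHM

Set
$$\rho=q+1,\quad\gamma=20\rho^2,\quad\Gamma=10\gamma\rho\bar N,\quad A=20\Gamma,\quad H=\tau\lceil\log_2(4\bar NA)\rceil.$$

**Slots.** Agent $i$ stores an integer age $\nu_i\ge0$, which increases by one at each step, and an integer slot counter $\kappa_i\ge1$. It also stores a phase $\theta_i\in\{0,\dots,2H-1\}$, updated by
$$\theta_i(k+1)=\Big(1+\min_{l\in N_i(k)\cup\{i\}}\theta_l(k)\Big)\bmod 2H.\tag{1}$$
A *slot* is one passage through the $2H$ phases.

In the first $H$ phases, the agent sets $z_i$ to an input vector and iterates
$$z_i\leftarrow z_i+\sum_lw_{il}(k)\,[Q(z_l)-Q(z_i)].\tag{2}$$
Here $Q$ rounds each coordinate to the nearest multiple of $1/(2H)$ in $[-2A,2A]$.

In the last $H$ phases, the agent proposes a *word* $(s,d)\in\{0,1\}\times(\mathbf Z\cap[-2A,2A])^q$. It then repeatedly keeps the lexicographically largest word that it holds or hears. In the same way it computes the logical OR, over the agents, of each of two bits: digit 0 of $\kappa_i$, and the digit immediately above the lowest nonzero digit of $\kappa_i$. At the end of the slot it overwrites these two digits with the results and adds one to $\kappa_i$.

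A symbol consists of $\theta_i$, $Q(z_i)$, the word and the two bits. Its length is $O(q\log(q\bar N\tau))$ bits.

**The procedure Solve$(F_i,R,\ell)$.** Start with $K=C_R$, $\lambda_i=0$ and $\delta=2^{2\ell}$. While $\delta\ge2^{-2\ell}$, use one slot as follows.

1. Compute $c$ and $E$ for $K$ as in Lemma 2. Take $g_i\in\partial F_i(c)$ and put $b_i=E(g_i-\lambda_i)/\delta$.
2. If $\|b_i\|>A$, use input $0$ in (2) and propose $(1,[\gamma b_i/\|b_i\|])$. Otherwise use input $b_i$ and propose $(0,[z_i])$, where $z_i$ is the result of (2).
3. Let $(s,d)$ be the final word. If $s=1$ or $\|d\|\ge\gamma$, *cut*: set $K\leftarrow K[d]$. Otherwise *record*: set $\hat x\leftarrow c$, $\lambda_i\leftarrow g_i-\delta E^{-1}z_i$, and then $\delta\leftarrow\delta/2$.

The procedure returns $\hat x$.

**Runs.** For an integer $R\ge1$ define
$$G_i(R)=2\max_{1\le h\le q,\ \pm}\big[f_i(\pm q(R+1)e_h)-f_i(0)\big].$$
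The convex hull of these $2q$ points is symmetric and contains $C_{R+1}$. Convexity gives $|f_i-f_i(0)|\le G_i(R)/2$ on it. Hence all subgradients of $f_i$ on $C_R$ have norm at most $G_i(R)$. The function $G_i$ is nondecreasing.

A *run of precision $L$*, where $2^L\ge A$, starts with a candidate $y_i\in\mathbf R^q\cup\{\text{blank}\}$ at each agent. To *accept* means to output $y_i$, and to *reject* means to output the point $\hat x$ of step 2. With $\epsilon=2^{-L}$, the steps are as follows.

1. Let $R_i$ be the largest $R\in\{1,\dots,L\}$ with $G_i(R)\le2^L$, or $0$ if there is none. Compute $R=\min_iR_i$. If $R=0$, accept.
2. Compute $\hat x=\text{Solve}(f_i+\epsilon^2\|\cdot\|^2,R,3L)$.
3. If some candidate is blank, reject. Put $x'=\hat x$ if all candidates lie in $C_R$, and $x'=0$ otherwise.
4. Put $\tilde y_i=y_i/\max\{1,\|y_i\|_\infty/R\}$. In each coordinate, compute the maximum and minimum over $i$ of $\lfloor2\tilde y_i/\epsilon^3\rfloor$. If they differ by more than one, reject.
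5. Put $\zeta_i=f_i(\tilde y_i)-f_i(x')$. Let $\mu$ be $\epsilon^{-3}$ times the first coordinate of $\text{Solve}(\|\cdot-\epsilon^3\zeta_ie_1\|^2,1,10L)$. Accept if $\mu\le\epsilon/2$, and reject otherwise.

Lemma 6 shows that $250qL$ slots suffice. A run is padded to exactly this length.

**Levels.** Let $\varphi$ be nonnegative and nondecreasing, with
$$\sum_{k\ge1}\varphi(k)/k^2<\infty.\tag{3}$$
Define
$$t_j=16H2^j,\qquad L_j=3j+\lceil\log_2A\rceil+2\lceil\varphi(t_{j+1})\rceil,\qquad M_j=250qL_j.$$
The terms of (3) with $t_j\le k<t_{j+1}$ sum to at least $\varphi(t_j)/(4t_j)$. Thus $\sum_jM_j2^{-j}<\infty$, and we fix $j_0\ge1$ with $\sum_{j\ge j_0}M_j2^{-j}\le1$.

For $j=j_0,j_0+1,\dots$, assign to *level $j$* the $M_j$ smallest residues modulo $2^j$ that earlier levels do not cover. This is possible because the number of uncovered residues is
$$2^j\Big(1-\sum_{j_0\le h<j}M_h2^{-h}\Big)\ge M_j.$$
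Each stage covers the least uncovered nonnegative integer, so every counter value belongs to exactly one level.

Each level has its own working variables and an output register $y_i^j$. When $\kappa_i\bmod2^j$ is the $h$th residue of level $j$, the agent executes slot $h$ of a run of precision $L_j$. In the first slot it resets that level's working variables and copies $y_i^{j+1}$ as its candidate. In the last slot it writes the output to $y_i^j$, except that it writes blank if $\nu_i<6H2^j$.

A memory state has finitely many nonblank variables and is otherwise arbitrary. If corrupted variables make an instruction meaningless, the agent skips it and uses zero for any missing value.

**Control.** Let $r_i(k)$ be the content of $y_i^{j_0}$ at time $k$, or $0$ if it is blank. Second- and first-order agents use, respectively,
$$u_i(k)=\frac{r_i(k)-x_i(k)-2Tv_i(k)}{T^2},\qquad u_i(k)=\frac{r_i(k-1)-x_i(k)}{T}.$$
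The stored value $r_i(-1)$ is arbitrary. In both cases
$$x_i(k+2)=r_i(k),\qquad k\ge0.\tag{4}$$

### C. CONVERGENCE

By Assumption 2 and double stochasticity, $\|\Phi(k+h,k)-\Pi\|\le2^{-\lfloor h/\tau\rfloor}$. For $D=H-1$, this bound is less than $1/N$, so every entry of $\Phi(k+D,k)$ is positive. Hence any $D$ consecutive steps contain a time-respecting path from each agent to every other.

**Lemma 3:** From any initial state, the phases agree at all times $k\ge3H$. Number the slots that begin at or after time $3H$ by $0,1,\dots$, so that slot 0 begins before time $5H$. For each $j\ge1$, from slot $2^j-1$ on, the counters agree modulo $2^j$ and advance by one modulo $2^j$ per slot.

*Proof:* If no phase wraps around during $D$ consecutive updates, all phases then equal the initial minimum plus $D$. If a wrap occurs during the first $D$ updates, some phase is zero at a time $t\le D$. By (1), all phases are at most $D$ at time $t+D$. Since $2D<2H$, no wrap occurs in the next $D$ updates. In either case the phases agree by time $3D$, and (1) preserves agreement. In all numbered slots, the maximum and the ORs are therefore computed correctly.

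Suppose that the counters agree modulo $2^j$ at the start of a slot. The OR on digit 0 changes nothing. If their lowest nonzero digit has index at most $j-2$, the next digit is common, and the second OR changes nothing either. Otherwise that OR changes only digits of index at least $j$. So agreement persists and the common residue advances by one.

Slot 0 creates agreement modulo 2. Assume agreement modulo $2^j$ from slot $2^j-1$ on. In one of the slots $2^j-1,\dots,2^{j+1}-2$, the residue is $2^{j-1}$. In that slot all agents overwrite digit $j$ with the same value, which completes the induction. ∎

**Lemma 4:** In a numbered slot, suppose that the inputs of (2) have norm at most $A$ and mean $\bar b$. Then the results satisfy $\sum_iz_i=N\bar b$ and $\|z_i-\bar b\|\le\rho/2$.

*Proof:* The sum is preserved because $W(k)$ is doubly stochastic. Inside the range of $Q$, the rounding error is at most $\sqrt q/(4H)\le\rho/(8H)$. Each step of (2) thus differs from multiplication by $W(k)$ by at most $\rho/(4H)$ at each agent.

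By induction, the iterates stay in range and within $\rho/4$ of the unquantized iterates. After $H$ steps the latter are within $\sqrt NA/(4\bar NA)\le1/4$ of $\bar b$. ∎

**Lemma 5:** Let $2^\ell\ge A$ and $1\le R\le2^\ell$. Let the $F_i$ be finite convex functions whose subgradients on $C_R$ have norm at most $2^\ell$, and put $F=\sum_iF_i$. If all agents execute Solve in the same numbered slots, it ends within $18q\ell$ slots. It returns a common $\hat x\in C_R$ with $F(\hat x)\le\min_{C_R}F+2^{-\ell}$.

*Proof:* The agents obtain the same words, so they share $K$, $\delta$ and $\hat x$. Put $\eta=2^{-2\ell}$ and
$$S=\{y\in C_R:F(y)\le\min_{C_R}F+\eta\}.$$
We show by induction that $S\subset K$, that $\sum_i\lambda_i=0$, and that
$$F_i(y)-F_i(x)-\lambda_i^T(y-x)\le\Gamma\delta\qquad(x\in K,\ y\in S).\tag{5}$$
Initially the left side is at most $2\sqrt q\,2^{2\ell}$, so all three statements hold.

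Consider an iteration, in which $\delta\ge\eta$. Fix $y\in S$ and put $\xi=E^{-1}(y-c)$. Lemma 2 gives $\|\xi\|\le\rho$.

*Case 1: $s=1$.* Some agent has $\|b_i\|>A$ and $\|d-\gamma b_i/\|b_i\|\|\le\rho/4$. The subgradient inequality and (5) with $x=c$ give $b_i^T\xi\le\Gamma$. Therefore
$$d^T\xi\le\frac{\gamma\Gamma}A+\frac{\rho^2}4=\frac54\rho^2\le\frac{\gamma-\rho/4}{10}\le\frac{\|d\|}{10},$$
and the cut keeps $y$.

If $s=0$, all the $b_i$ were averaged. Their mean satisfies $\|d-\bar b\|\le\rho$ by Lemma 4, and $\sum_ig_i=N\delta E^{-1}\bar b$.

*Case 2: $s=0$ and $\|d\|\ge\gamma$.* We have $N\delta\,\bar b^T\xi\le F(y)-F(c)\le\eta\le\delta$. Hence $d^T\xi\le1+\rho^2\le\|d\|/10$, and the cut again keeps $y$. In both cases the other two statements are unaffected.

*Case 3: a record.* Now $\|\bar b\|\le2\gamma$ and $\|z_i\|\le2\gamma$. The new vectors $\lambda_i'=g_i-\delta E^{-1}z_i$ sum to zero by Lemma 4. The functions $\Delta_i(x)=F_i(x)-F_i(c)-g_i^T(x-c)$ are nonnegative, so
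$$\Delta_i(y)\le\sum_l\Delta_l(y)=F(y)-F(c)-N\delta\,\bar b^T\xi\le(1+2\gamma\rho N)\delta.$$
For $x\in K$, it follows that
$$
\begin{aligned}
F_i(y)-F_i(x)-\lambda_i'^T(y-x)&=\Delta_i(y)-\Delta_i(x)+\delta z_i^TE^{-1}(y-x)\\
&\le(1+2\gamma\rho N+4\gamma\rho)\delta\le\Gamma\delta/2.
\end{aligned}
$$
This is (5) for the halved $\delta$, and the induction is complete.

The oscillation of $F$ on $C_R$ is at most $2N\sqrt q\,2^{2\ell}\le2^{3\ell}$. Thus $S$ contains the copy of $C_R$ shrunk by the factor $2^{-5\ell}$ toward a minimizer. By Lemma 2 there are at most $5q\ell/\log_2(4/3)\le13q\ell$ cuts. The procedure ends after $4\ell+1$ records, hence within $18q\ell$ slots.

At the last record $\delta=\eta$. Taking $y$ to be a minimizer on $C_R$ gives
$$F(c)-F(y)\le-N\eta\,\bar b^T\xi\le\Gamma\eta\le2^{-\ell}.\qquad∎$$

Call a tuple $(y_1,\dots,y_N)$ *$\epsilon$-good* if it has no blank entry and, for all $i,l$,
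$$f(y_i)-f^*\le N\epsilon,\qquad\|y_i-y_l\|_\infty\le\epsilon^3.$$

**Lemma 6:** Suppose that all agents execute a run of precision $L$ in the same numbered slots. Then $250qL$ slots suffice, and all agents make the same decision. Moreover:

(a) Every $(\epsilon/8)$-good tuple of candidates is accepted.

(b) There is $L^*$, depending only on the objectives, such that for $L\ge L^*$ the output is $\epsilon$-good whatever the candidates are.

(c) The point $\hat x$ of step 2 tends to $x^\circ$ as $L\to\infty$, uniformly over all such runs.

*Proof:* One slot computes an OR. The maximum of $h$-digit integers takes $h$ slots: from the leading digit down, an agent contributes its digit only if its earlier digits match those of the maximum. Minima are similar. Steps 1, 3 and 4 thus take at most $L+2+10qL$ slots.

Since $R\le2^L$ and $2\sqrt q\le2^L$, the subgradients in step 2 have norm at most $2^L+1$. Also $|\zeta_i|\le2^L\cdot2R\sqrt q\le\epsilon^{-3}$. Lemma 5 applies to both calls, which take at most $54qL+180qL$ slots. All decisions use common values only.

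Let $\bar\zeta$ be the mean of the $\zeta_i$. The sum minimized in step 5 exceeds its minimum by $N\|x-\epsilon^3\bar\zeta e_1\|^2$, so $|\mu-\bar\zeta|\le\epsilon^2$. If step 4 is passed, then $\|\tilde y_i-\tilde y_l\|_\infty\le\epsilon^3$. Each $f_i$ is $\epsilon^{-1}$-Lipschitz on $C_R$, so for every $l$,
$$\Big|\mu-\frac{f(\tilde y_l)-f(x')}N\Big|\le(1+\sqrt q)\epsilon^2\le\frac\epsilon8.\tag{6}$$

(a) We may assume $R\ge1$. Radial retraction onto a norm ball is 2-Lipschitz in that norm. The $\tilde y_i$ therefore differ by at most $\epsilon^3/2$ in each coordinate, and step 4 is passed.

If all candidates lie in $C_R$, then $f(\tilde y_l)-f(x')\le f(y_l)-f^*\le N\epsilon/8$. Otherwise $x'=0$, and convexity gives
$$f(\tilde y_l)\le\max\{f(0),f(y_l)\}\le f(0)+N\epsilon/8.$$
In both cases (6) yields $\mu\le\epsilon/4$.

(c) Let $x_\epsilon$ minimize $f+N\epsilon^2\|\cdot\|^2$ on $\mathbf R^q$. Comparison with $x^\circ$ gives $\|x_\epsilon\|\le\|x^\circ\|$ and $f(x_\epsilon)\to f^*$. Hence $x_\epsilon\to x^\circ$. Since $R\to\infty$ as $L\to\infty$, eventually $x_\epsilon\in C_R$. Lemma 5 and strong convexity then give
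$$N\epsilon^2\|\hat x-x_\epsilon\|^2\le\epsilon^3,\qquad f(\hat x)-f^*\le N\epsilon^2\|x^\circ\|^2+\epsilon^3.\tag{7}$$
The first inequality proves (c).

(b) For large $L$ we have $R\ge1$, and (7) gives $f(\hat x)-f^*\le N\epsilon/4$. Since sublevel sets are bounded, we also have $f>f(0)+N$ on the boundary of $C_R$.

A rejection outputs the common point $\hat x$, which is $\epsilon$-good. After an acceptance, (6) gives $f(\tilde y_l)-f(x')\le5N\epsilon/8$ for all $l$. If some $y_l$ lay outside $C_R$, then $\tilde y_l$ would be on the boundary and $x'=0$, a contradiction. So $\tilde y_l=y_l$ for all $l$, $x'=\hat x$, and the candidates are $\epsilon$-good. ∎

**Theorem 1:** Let Assumptions 1 and 2 hold, and let $\varphi$ be nonnegative and nondecreasing and satisfy (3). The controller above uses no identifiers, broadcasts $O(q\log(q\bar N\tau))$ bits per step, and has the following properties.

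(i) There is $k_0$, depending only on the objectives and on $q,\bar N,\tau,\varphi$, such that for every initial state and every graph sequence satisfying Assumption 2,
$$\operatorname{err}(k)\le\exp(-\varphi(k)),\qquad k\ge k_0.$$

(ii) From every initial state, $x_i(k)\to x^\circ$ for all agents and $v_i(k)\to0$ for the second-order agents. No uniformity is claimed in (ii).

*Proof:* Call a run of level $j$ *proper* if it begins in slot $2^j-1$ or later. The schedule of level $j$ depends only on $\kappa_i\bmod2^j$. By Lemma 3, all agents execute a proper run together, from freshly reset variables, so Lemma 6 applies. Proper runs begin every $2^j$ slots and span at most $2^j$ slots. Every write to register $j$ in slot $2^{j+1}$ or later therefore comes from a proper run.

First, fix $j\ge j_0$ with $L_j\ge L^*$, and put $\epsilon_j=2^{-L_j}$. Since $\nu_i(k)\ge k$, the age rule blanks no write of a level at most $j$ from slot $3\cdot2^j$ on. By Lemma 6(b), the tuple $(y_i^j)_i$ is $\epsilon_j$-good at all times from slot $4\cdot2^j$ on. This holds whatever the higher levels contain.

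Next, for $j_0\le h<j$ we have $\epsilon_j\le\epsilon_h/8$. By Lemma 6(a), level $h$ copies an $\epsilon_j$-good tuple unchanged. Hence, if register $h+1$ holds such tuples from some slot $s\ge4\cdot2^j$ on, register $h$ holds copies of them from slot $s+2^{h+1}$ on. These delays sum to less than $2^{j+1}$.

From slot $6\cdot2^j$ on, register $j_0$ thus holds an $\epsilon_j$-good tuple that was stored in register $j$. By (4) and $5H+12H2^j+2\le t_j$, the positions form such a tuple for all $k\ge t_j$. For $t_j\le k<t_{j+1}$,
$$\operatorname{err}(k)\le(N+\sqrt q)\epsilon_j\le A2^{-L_j}\le\exp(-\varphi(k)).\tag{8}$$
This proves (i), with $k_0=t_j$ for the least such $j$.

Finally, fix an initial state. For all large $j$, register $j$ is initially blank at every agent and $2H2^j\ge5H+\max_i\nu_i(0)$. A nonblank write to it can then occur only at a time $k\ge5H+4H2^j$, so it comes from a proper run. That run writes either its own $\hat x$ or a copy from register $j+1$.

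By induction on time, every nonblank entry of such a register $j$ is the point $\hat x$ of a proper run of level at least $j$. For $k\ge t_j$, each $x_i(k)$ is such an entry. Lemma 6(c) gives $x_i(k)\to x^\circ$, and then $v_i(k)=(x_i(k+1)-x_i(k))/T\to0$. ∎

### D. SHARPNESS

**Theorem 2:** Fix $N\ge2$ and any constant network. Consider any deterministic time-invariant controllers that interact only by broadcasting one symbol per step from a finite alphabet $\mathcal A$. They may have identifiers, arbitrary memory, and full knowledge of the network and of their own objectives. For $\alpha\in[0,1]$ let
$$f_1(x)=\|x-N\alpha e_1\|^2,\qquad f_i(x)=\|x\|^2\quad(i\ge2).$$
Let $\varphi$ be nonnegative and nondecreasing. Suppose that for each $\alpha$ there is $k_0(\alpha)$ such that $\operatorname{err}(k)\le\exp(-\varphi(k))$ for all $k\ge k_0(\alpha)$ and all initial states. Then (3) holds.

*Proof:* Here $f(x)-f^*=N\|x-\alpha e_1\|^2$. Restrict attention to $\alpha=2\sum_{h\ge1}\beta_h3^{-h}$ with digits $\beta_h\in\{0,1\}$. For some integer $k_1$, the set $\Omega$ of such $\alpha$ with $k_0(\alpha)\le k_1$ has outer measure $p>0$ under fair independent digits. For each $\alpha\in\Omega$, fix one reference execution.

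We first show that every window of symbols determines the leading digits. Suppose that the executions for $\alpha,\alpha'\in\Omega$ have the same symbols at steps $t,\dots,t+w-1$, where $w\ge k_1$. Start problem $\alpha$ from the following state. Agent 1 has its time-$t$ state from execution $\alpha$, and the others have their time-$t$ states from execution $\alpha'$.

By induction, for $w$ steps each agent receives the same symbols as in the execution it was copied from. Agent 2 therefore reaches the position $x$ that it has at time $t+w$ in execution $\alpha'$. Apply the hypothesis to the mixed execution and to execution $\alpha'$ started at time $t$. Both $\|x-\alpha e_1\|$ and $\|x-\alpha'e_1\|$ are at most $\exp(-\varphi(w)/2)$, so
$$|\alpha-\alpha'|\le2\exp(-\varphi(w)/2).$$

Parameters that differ within their first $\ell$ digits are at least $3^{-\ell}$ apart. Choose $j_1$ with $2^{j_1}\ge k_1$, and put $\ell_j=\max\{0,\lfloor\varphi(2^j)/3\rfloor-1\}$. For $j\ge j_1$, the symbols in any given window of length $2^j$ determine the first $\ell_j$ digits of $\alpha\in\Omega$.

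Now fix $J>j_1$. At least $p2^{\ell_J}$ prefixes of length $\ell_J$ occur in $\Omega$. Choose one parameter for each, and let $\alpha$ be uniform on this finite set. For $j_1\le j\le J$, let $Z_j$ be its first $\ell_j$ digits, and let $Z_{j_1-1}$ be constant. Each value of $Z_j$ has probability at most $2^{-\ell_j}/p$. Writing $\operatorname{Ent}$ for entropy in bits,
$$\operatorname{Ent}(Z_j)\ge\ell_j-\log_2(1/p).\tag{9}$$

Split the first $2^J$ steps into blocks of length $2^j$, and let $Y_{j,h}$ be the symbols in block $h$. Define
$$U_j=2^{-J}\sum_h\operatorname{Ent}(Y_{j,h}\mid Z_{j-1}),\qquad U_{J+1}=0.$$
Each $Y_{j,h}$ determines $Z_j$, which determines $Z_{j-1}$. Hence
$$\operatorname{Ent}(Y_{j,h}\mid Z_{j-1})=\operatorname{Ent}(Z_j)-\operatorname{Ent}(Z_{j-1})+\operatorname{Ent}(Y_{j,h}\mid Z_j).$$
Sum over $h$, and use subadditivity on pairs of blocks if $j<J$ and nonnegativity if $j=J$. This gives
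$$U_j\ge2^{-j}\big[\operatorname{Ent}(Z_j)-\operatorname{Ent}(Z_{j-1})\big]+U_{j+1}.$$
Summing over $j$ yields
$$N\log_2|\mathcal A|\ge U_{j_1}\ge\sum_{j=j_1}^J2^{-j-1}\operatorname{Ent}(Z_j).$$
Since $p$ does not depend on $J$, (9) implies $\sum_j2^{-j}\ell_j<\infty$. Thus $\sum_j2^{-j}\varphi(2^j)<\infty$, and (3) follows by monotonicity. ∎

The obstruction comes from the finite alphabet. It disappears in the sensing model of [1].

**Corollary 1:** Let Assumptions 1 and 2 hold. Suppose that no symbols are sent, but each agent measures its neighbors' states exactly and knows their orders. Then some controller achieves
$$\operatorname{err}(k)\le\exp\Big(-\frac{ck}{q\tau\log(q\bar N)}\Big),\qquad k\ge k_0.$$
Here $c>0$ is an absolute constant, and $k_0$ is independent of the initial state and the graph sequence.

*Proof:* First allow messages of any finite length. Give each level its own averaging and word fields, and let it use the first $M_j$ residues modulo $2^j$. Take $L_j=\lfloor2^j/(250q)\rfloor$, and choose $j_0$ with $2^{L_{j_0}}\ge A$. Then $M_j\le2^j$ and $L_{j+1}\ge L_j+3$ for $j\ge j_0$.

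An agent executes only the levels $j\le\nu_i$ and reads missing fields as zero. Level $j$ is active at all agents from time $j$ on, before its first proper run. The proof of (8) therefore gives $\operatorname{err}(k)\le2A\,2^{-k/(8000qH)}$ for all large $k$, uniformly in the initial state.

To remove the messages, number them by nonnegative integers. The input $u_i(k)$ can assign any value to $x_i(k+1)$ for a first-order agent, and to $x_i(k+1)+Tv_i(k+1)$ for a second-order agent. Move the first coordinate of the intended value to a nearest odd multiple of $2^{-h}$, where $h=2^w(2\nu_i(k)+1)$ and $w$ is the next message. A neighbor reads $h$ from the denominator and recovers $w$.

Wrong or unreadable messages at time 0 only produce another arbitrary state at time 1. The positions change by $O(2^{-k})$. So does the error, since $f$ is Lipschitz near its bounded sublevel sets. Finally, $H=O(\tau\log(q\bar N))$. ∎

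**Remark 2:** Corollary 1 stores information in remote digits of the positions and tolerates no measurement noise. Theorem 1 needs no measurement of the neighbors' states.

## IV. EXAMPLES

The examples are analytical. No simulations are reported.

### A. EXAMPLE 1

The algorithm of [1] has no uniform rate. Take $f_i(x)=\|x-e_1\|^2$, zero initial positions and velocities, and stepsize variables $p_i(0)=p$. Its gradient terms have norm at most $p^{-1/4}$ and its system matrix is stochastic, so $\|x_i(k)\|\le kTp^{-1/4}$.

At any prescribed time, the optimality gap is therefore close to $N$ if $p$ is large. Since $p_i(k)$ grows linearly, large values arise in any long execution.

### B. EXAMPLE 2

Uniform convergence needs prior information about the network, even with unlimited messages. Join agents 1 and 2 permanently with symmetric weight $1/3$, and let $f_1=f_2=\|x\|^2$. Suppose that a controller converges on this system uniformly in the initial state. Then there is $k_1$ such that $\|x_1(k_1)\|\le1/2$ from every state.

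Now add agent 3 with $f_3=\|x-3e_1\|^2$. Join it to agent 2 with symmetric weight $1/3$, but only at multiples of an integer $B>k_1+1$. The new network is balanced and jointly strongly connected, and the minimizer is $e_1$.

Between contacts, agents 1 and 2 evolve exactly as in the two-agent system. Hence $\|x_1(k)\|\le1/2$ infinitely often. A controller that is uniform on the first network cannot even converge on the second for every $B$.

### C. EXAMPLE 3

Let $q=1$, $f_1(x)=e^x$ and $f_2(x)=\max\{-x,-2x\}$. Neither function has a minimizer and $f_2$ is not differentiable, so [1] does not apply. Their sum has $X=\{0\}$.

Under Assumption 2, Theorem 1 gives the uniform rate $\exp(-k/\log^ak)$ for any chosen $a>1$. By Theorem 2, no deterministic time-invariant controller with a finite alphabet guarantees this rate with $a=1$ for all objectives satisfying Assumption 1.

## V. CONCLUSION

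We considered first- and second-order agents on balanced switching networks with known bounds on size and mixing time, and finite convex objectives whose sum has a nonempty bounded solution set. For nonnegative nondecreasing $\varphi$, deterministic time-invariant controllers with finite messages can guarantee the error $\exp(-\varphi(k))$ for large $k$, uniformly over all initial states, exactly when $\sum\varphi(k)/k^2<\infty$. We have not optimized the transient $k_0$, which depends on the dimension and can be very large. Randomized controllers, bounded inputs and communication delays remain to be studied.

## REFERENCES

[1] L. Mo, J. Li, and J. Huang, "Distributed optimization algorithm for discrete-time heterogeneous multi-agent systems with nonuniform stepsizes," *IEEE Access*, vol. 7, pp. 87303–87312, 2019.

[2] A. Nedić and A. Ozdaglar, "Distributed subgradient methods for multi-agent optimization," *IEEE Trans. Autom. Control*, vol. 54, no. 1, 2009.

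[3] P. Lin, W. Ren, C. Yang, and W. Gui, "Distributed continuous-time and discrete-time optimization with nonuniform unbounded convex constraint sets and nonuniform stepsizes," arXiv:1703.08898.

[4] D. Kovalev, E. Borodich, A. Gasnikov, and D. Feoktistov, "Lower bounds and optimal algorithms for non-smooth convex decentralized optimization over time-varying networks," arXiv:2405.18031.

[5] A. Nedić, A. Olshevsky, and W. Shi, "Achieving geometric convergence for distributed optimization over time-varying graphs," *SIAM J. Optim.*, vol. 27, no. 4, 2017.

[6] N. Michelusi, G. Scutari, and C.-S. Lee, "Finite-bit quantization for distributed algorithms with linear convergence," arXiv:2107.11304.

[7] J. N. Tsitsiklis and Z.-Q. Luo, "Communication complexity of convex optimization," *J. Complexity*, vol. 3, no. 3, 1987.

[8] M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. P. Woodruff, and G. Ye, "Improving the bit complexity of communication for distributed convex optimization," in *Proc. STOC*, 2024.

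[9] E. W. Dijkstra, "Self-stabilizing systems in spite of distributed control," *Commun. ACM*, vol. 17, no. 11, 1974.

[10] I. L. Donato Ridgley, R. A. Freeman, and K. M. Lynch, "Self-healing first-order distributed optimization," in *Proc. IEEE CDC*, 2021.

[11] G. A. Di Luna and G. Viglietta, "Universal finite-state and self-stabilizing computation in anonymous dynamic networks," in *Proc. OPODIS*, 2024.

[12] L.-S. Juhn and L.-M. Tseng, "Harmonic broadcasting for video-on-demand service," *IEEE Trans. Broadcast.*, vol. 43, no. 3, 1997.

[13] L. Engebretsen and M. Sudan, "Harmonic broadcasting is bandwidth-optimal assuming constant bit rate," *Networks*, vol. 47, no. 3, 2006.

[14] A. Albanese, J. Blömer, J. Edmonds, M. Luby, and M. Sudan, "Priority encoding transmission," *IEEE Trans. Inf. Theory*, vol. 42, no. 6, 1996.

[15] A. Arora, S. Dolev, and M. Gouda, "Maintaining digital clocks in step," *Parallel Process. Lett.*, vol. 1, no. 1, 1991.

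[16] B. Charron-Bost and L. Penet de Monterno, "Self-stabilizing clock synchronization in dynamic networks," in *Proc. OPODIS*, 2022.

[17] L. Boczkowski, A. Korman, and E. Natale, "Minimizing message size in stochastic communication patterns: Fast self-stabilizing protocols with 3 bits," in *Proc. SODA*, 2017.

[18] P. Frasca, R. Carli, F. Fagnani, and S. Zampieri, "Average consensus on networks with quantized communication," *Int. J. Robust Nonlinear Control*, vol. 19, no. 16, 2009.

[19] A. Nedić, A. Olshevsky, A. Ozdaglar, and J. N. Tsitsiklis, "On distributed averaging algorithms and quantization effects," *IEEE Trans. Autom. Control*, vol. 54, no. 11, 2009.

[20] R. Kannan, L. Lovász, and M. Simonovits, "Isoperimetric problems for convex bodies and a localization lemma," *Discrete Comput. Geom.*, vol. 13, 1995.

[21] B. Grünbaum, "Partitions of mass-distributions and of convex bodies by hyperplanes," *Pacific J. Math.*, vol. 10, 1960.

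[22] L. Lovász and S. Vempala, "The geometry of logconcave functions and sampling algorithms," *Random Struct. Algorithms*, vol. 30, no. 3, 2007.
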